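\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title[The turnpike under partial terminal conditions]{Sharp turnpike rates with lack of observability\\ and partial terminal conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite dimensional linear quadratic problems with a controllable state equation, no detectability assumption and arbitrary linear terminal conditions. For zero running target, we determine the worst rate, over all terminal conditions, at which the control and the observed state approach the turnpike. It is exponential, $1/T$ or $1/\sqrt T$, and it depends only on the unobservable eigenvalues. The rate $1/\sqrt T$ is attained along sequences of horizons, and never when the initial state is prescribed.

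In a six-dimensional example the turnpike exponent is $\max\{1/2,\,3-\nu\}$, where $\nu$ is the irrationality exponent of a frequency. Hence no semialgebraic test, such as the Hautus test, gives the rate for each individual terminal condition.
\end{abstract}

\maketitle

\section*{Introduction}

This manuscript measures how fast the turnpike is approached when the cost observes only a part of the state and the terminal conditions prescribe only a part of it. The time-evolution problem is
\begin{equation}\label{cost}
\min_{(u,x)}J^T(u,x)=\frac12\int_0^T\left[|u(t)|^2+|Cx(t)-z|^2\right]dt,
\end{equation}
subject to
\begin{equation}\label{state}
\begin{dcases}
\dot x=Ax+Bu\qquad\mbox{in }(0,T)\\
(x(0),x(T))\in a+V.
\end{dcases}
\end{equation}
Here $a\in\mathbb R^n\times\mathbb R^n$ is the terminal datum, and $V\subseteq\mathbb R^n\times\mathbb R^n$ is a subspace of free directions, independent of $T$. The steady problem is
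\begin{equation}\label{steady}
\min_{(u,x)}\ \frac12|u|^2+\frac12|Cx-z|^2\qquad\mbox{subject to}\qquad Ax+Bu=0.
\end{equation}
We always assume that $(A,B)$ is controllable, and we assume nothing on $(A,C)$.

Under observability, the optimal pair is exponentially close to the steady one away from the endpoints \cite{PZ,TZ}. Pighin and Sakamoto \cite{PS} removed observability for two choices of $V$. With a free endpoint, they obtain an exponential turnpike for the control and the detected state. With fixed endpoints, they obtain it under the \emph{weak Hautus test}, which asks that no imaginary eigenvalue of $A$ be unobservable. If the critical unobservable modes lie in $\ker A$, they show that the solution has a plateau at distance $O(T^{-1/2})$ from the steady optimum \cite[Proposition 5]{PS}. This is the velocity turnpike of \cite{FFOW}. Tr\'elat's linear turnpike theorem \cite{Tr} gives the better rate $1/T$, also for nonlinear problems, when the unobserved variables are integrators prescribed at both ends.

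Other undetectable problems are treated in \cite{GG}, with state constraints, and in \cite{HZ}, with a terminal cost, building on the Riccati theory of \cite{CWW}. General two-point conditions are treated in \cite{FLT}. The turnpike theorems of these three papers for the undetectable case exclude imaginary unobservable modes. Polynomial rates caused by weak observability in infinite dimension are studied in \cite{HaZ,ZT}.

It is then natural to ask whether the bound $T^{-1/2}$ of \cite{PS} can always be improved to $1/T$, and whether a rank test gives the rate for every $V$. Both answers are negative. We treat two situations:
\begin{itemize}
\item section \ref{sec:1}: partially free endpoints (arbitrary $V$);
\item section \ref{sec:2}: fixed initial state ($V=\{0\}\times V_1$).
\end{itemize}
Rates are measured by the largest deviation $\delta_V(T)$ of the control and the observed state on $[T/3,2T/3]$, for $z=0$ and $|a|\le1$. The upper bounds extend to targets $z\neq0$ under a compatibility condition (Lemma \ref{lem:estimate}).

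In section \ref{sec:1} we prove the following classification (Theorem \ref{thm:main}), where $\Sigma$ is the set of unobservable eigenvalues.
\begin{center}
\smallskip
\begin{tabular}{l|c}
unobservable eigenvalues & worst rate over all $V$\\ \hline
$\Sigma\cap i\mathbb R=\emptyset$ & $e^{-\mu T}$\\
$\Sigma\cap i\mathbb R\ne\emptyset$, and $\Sigma\subset i\mathbb R$ or $\Sigma\subset\mathbb R$ & $T^{-1}$\\
all other cases & $T^{-1/2}$
\end{tabular}
\smallskip
\end{center}
The first line is essentially known, and the upper bound $T^{-1/2}$ comes from the boundedness of the cost, as in \cite{PS}. The new points are that $T^{-1/2}$ is attained and that we know exactly for which systems. It is attained along a sequence of horizons. This restriction is unavoidable, because the rate $1/T$ holds for most horizons (Proposition \ref{prop:most}). The proofs rest on an estimate of $\delta_V(T)$ from above and below by singular values which involve only the unobservable dynamics (Proposition \ref{prop:formula}).

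Subsection \ref{sub:one} shows the rate $T^{-1/2}$ for a forced oscillator. In subsection \ref{sub:two}, with two oscillators, every exponent in $[1/2,1]$ occurs, and the rate $1/T$ holds if and only if the irrational ratio of the frequencies is badly approximable. Diophantine conditions are classical in the control of strings \cite{DZ}, where they come from infinitely many modes. Here the dimension is six, and they come from the horizon, as in the reachability problems of \cite{COW}.

In section \ref{sec:2} we show that none of this happens when the initial state is prescribed. The rate is then either exponential or exactly $1/T$, and one inclusion of subspaces decides which (Proposition \ref{prop:fixed}).

\section{Partially free endpoints problem}\label{sec:1}

\subsection{Statement of the main results}\label{sub:statement}

The Euclidean norm and scalar product are $|x|$ and $x\cdot y$. Those of $L^2(0,T)$ are $\|w\|$ and $\langle w,w'\rangle$. We write $X\lesssim Y$ if $X\le KY$ for $T\ge T_0$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The constants $K$, $T_0\geq3$ and $\mu>0$ depend only on $(A,B,C,V)$ and may change from line to line.

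We call $w=(u,Cx)$ the \emph{signal} of a solution of $\dot x=Ax+Bu$. By controllability, the set of admissible signals for \eqref{state} is the sum of a finite dimensional space and of the nonempty closed affine space of signals with $(x(0),x(T))=a$. It is therefore closed, and there is a unique optimal signal $(u^T,Cx^T)$. The state $x^T$ itself need not be unique. An optimal pair also solves the problem with its own endpoints fixed, so it has an adjoint state $p^T$. Letting the endpoints vary in $V$, we obtain
\begin{equation}\label{OS}
\begin{dcases}
\dot x^T=Ax^T-BB^*p^T,\qquad u^T=-B^*p^T\\
-\dot p^T=A^*p^T+C^*(Cx^T-z)\\
(x^T(0),x^T(T))\in a+V,\qquad (p^T(0),-p^T(T))\perp V.
\end{dcases}
\end{equation}

Let $(\overline u,\overline x)$ be the minimizer of \eqref{steady} of least norm. By controllability there is a unique $\overline p$ with
\begin{equation}\label{steadyOS}
\overline u=-B^*\overline p,\qquad A^*\overline p+C^*(C\overline x-z)=0.
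\end{equation}
The triple $(\overline u,\overline x,\overline p)$ is linear in $z$.

The unobservable space is $N\coloneqq\bigcap_{i=0}^{n-1}\ker(CA^i)$. Let $P_N$ be the orthogonal projection onto $N$, let $A_N:N\to N$ be the restriction of $A$, and set
\[
\Sigma\coloneqq\operatorname{sp}(A_N),\qquad V_N\coloneqq V\cap(N\times N).
\]
Note that $P_NA^*=A_N^*P_N$ and $P_NC^*=0$. We split $N=N^-\oplus N^0\oplus N^+$ according to the sign of the real part of the eigenvalues of $A_N$. The weak Hautus test means $N^0=\{0\}$.

\begin{definition}
The \emph{turnpike defect} of $V$ is
\[
\delta_V(T)\coloneqq\max\left\{|(u^T(t),Cx^T(t))|\ :\ z=0,\ |a|\le1,\ t\in[T/3,2T/3]\right\}.
\]
A target $z$ is \emph{compatible} with $V$ if $(\overline p,-\overline p)\perp V_N$.
\end{definition}

The target $z=0$ is always compatible. Every target is compatible if $V=\{0\}$. The same is true if $0\notin\Sigma$, since \eqref{steadyOS} gives $A_N^*P_N\overline p=0$.

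\begin{lemma}\label{lem:estimate}
If $z$ is compatible with $V$, then for $t\in[0,T]$
\begin{multline*}
|u^T(t)-\overline u|+|Cx^T(t)-C\overline x|\\
\lesssim(|a|+|z|)\left[e^{-\mu t}+e^{-\mu(T-t)}+\delta_V(T)\right].
\end{multline*}
\end{lemma}

Compatibility cannot be omitted (Example \ref{ex:target}). Our main result is the following.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be controllable.
\begin{enumerate}
\item If $\Sigma\cap i\mathbb R=\emptyset$, then $\delta_V(T)\lesssim e^{-\mu T}$ for every $V$.
\item Suppose that $\Sigma\cap i\mathbb R\ne\emptyset$, and that $\Sigma\subset i\mathbb R$ or $\Sigma\subset\mathbb R$. Then $\delta_V(T)\lesssim1/T$ for every $V$, and $\delta_{\{0\}}(T)\asymp1/T$.
\item In all other cases $\delta_V(T)\lesssim T^{-1/2}$ for every $V$. Moreover, there are a subspace $V=V_0\times V_1$ and horizons $T_k\to+\infty$, with bounded gaps, such that
\[
\delta_V(T_k)\asymp T_k^{-1/2}.
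\]
\end{enumerate}
\end{theorem}

The optimal signal is linear in $a$ when $z=0$. Hence the lower bound in (3) holds for one fixed datum $a$ along a subsequence. The Fourier truncations of the heat and wave equations in \cite{PS} have real and imaginary spectrum respectively, so when they are controllable they fall under (1) or (2).

\begin{proposition}\label{prop:most}
For every $V$ and $\varepsilon>0$, there are a constant $K_\varepsilon$ and a set $E\subset\mathbb R$, meeting each unit interval in measure at least $1-\varepsilon$, such that $\delta_V(T)\le K_\varepsilon/T$ for all $T\in E$ with $T\ge T_0$.
\end{proposition}

To compute $\delta_V$, we use the adjoint of the unobservable dynamics,
\begin{equation}\label{q}
\dot q=-A_N^*q,\qquad q(t)\in N.
\end{equation}
We write $q=q^s+q^c+q^u$ for the stable, critical and unstable components with respect to $-A_N^*$. They satisfy
\begin{equation}\label{orth}
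q^s\perp N^-\oplus N^0,\qquad q^c\perp N^-\oplus N^+,\qquad q^u\perp N^0\oplus N^+.
\end{equation}
Define
\[
m(q)^2\coloneqq\frac1T\int_0^T|q^c(t)|^2dt,\qquad |q|_T^2\coloneqq|q^s(0)|^2+|q^u(T)|^2+m(q)^2
\]
and
\[
Q_T\coloneqq\left\{q\mbox{ solution of \eqref{q}}\ :\ (q(0),-q(T))\perp V_N\right\}.
\]
Let $1\ge s_1(T)\ge s_2(T)\ge\dots\geq 0$ be the singular values of $m$ on $(Q_T,|\cdot|_T)$:
\begin{equation}\label{minmax}
s_j(T)\coloneqq\max_{\substack{W\subseteq Q_T\\ \dim W=j}}\ \min_{q\in W\setminus\{0\}}\frac{m(q)}{|q|_T},
\end{equation}
with $s_j\coloneqq0$ for $j>\dim Q_T$. Finally, set
\[
\varphi_V(T)\coloneqq\max_j\frac{s_j(T)}{1+Ts_j(T)^2}.
\]
This function depends only on $A_N$ and $V_N$.

\begin{proposition}\label{prop:formula}
For every $V$ we have
\begin{equation}\label{formula}
\delta_V(T)\lesssim\varphi_V(T)+e^{-\mu T},\qquad\varphi_V(T)\lesssim\delta_V(T)+\frac1T.
\end{equation}
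Furthermore, for every nonzero $q\in Q_T$,
\begin{equation}\label{floor}
\frac1T\,\frac{|q^c(0)|^2}{|q|_T^2}\lesssim\delta_V(T)+e^{-\mu T}.
\end{equation}
\end{proposition}

The function $s\mapsto s/(1+Ts^2)$ is $O(1/T)$ both for $s\gtrsim1$ and for $s\lesssim1/T$. Its maximum is $1/(2\sqrt T)$, reached at $s=T^{-1/2}$. Thus the rate $1/T$ fails exactly when some singular value enters the range $1/T\ll s\ll1$.

Subsections \ref{sub:one}--\ref{sub:zeros} apply Proposition \ref{prop:formula} to examples. The results above are proved in subsections \ref{sub:proofformula} and \ref{sub:proofmain}. In the examples we use freely that a linear change of state variables changes $\delta_V$ by a bounded factor.

\subsection{An unstable oscillator}\label{sub:one}

We minimize $\frac12\int_0^Tu^2dt$ for
\begin{equation}\label{osc1}
\begin{dcases}
\ddot y-2\dot y+2y=F,\qquad\dot F=u\\
y(0),\ \dot y(0),\ \dot y(T),\ F(T)\ \mbox{ prescribed}.
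\end{dcases}
\end{equation}
The initial force and the final position are free. Here $C=0$ and $\Sigma=\{0,1\pm i\}$. The system is controllable, since the transfer function from $u$ to $y$ has degree three.

Take the state $x=(F,Y,Z)$, with $Y=y-F/2$ and $Z=\dot y$. The free dynamics is $\dot F=0$, $\dot Y=Z$, $\dot Z=2Z-2Y$. The free final direction is $(0,1,0)$. The free initial direction is $(1,-\frac12,0)$, and its free evolution has $F=1$ and $Z=e^t\sin t$. Since $q\cdot x$ is constant along free solutions, $Q_T$ is described by
\[
q(T)\cdot x=\alpha F+cZ,\qquad\alpha+c\,e^T\sin T=0.
\]
We have $m(q)=|\alpha|$, $|q^s(0)|\asymp e^T|c|$ and $q^u=0$. Hence $s_1(T)\asymp|\sin T|$, and \eqref{formula} gives
\[
\delta_V(T)+\frac1T\ \asymp\ \frac{|\sin T|}{1+T\sin^2T}+\frac1T.
\]
In particular, $\delta_V(T_k)\asymp T_k^{-1/2}$ for $T_k=k\pi+k^{-1/2}$.

Informally, an initial force $f$ changes the final velocity by $fe^T\sin T$, and removing it slowly costs about $f^2/T$. When $|\sin T|\asymp T^{-1/2}$, a force $f\asymp\sqrt T$ is comparable to an initial boundary layer both in effect and in cost. The optimum uses both, and the control stays of size $f/T$.

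\subsection{Two unstable oscillators}\label{sub:two}

Let $\omega>0$ be irrational, and set $\omega_1=1$, $\omega_2=\omega$, $k_j=1+\omega_j^2$. We minimize $\frac12\int_0^Tu^2dt$ for
\begin{equation}\label{osc2}
\ddot y_j-2\dot y_j+k_jy_j=F\quad(j=1,2),\qquad\ddot F=u.
\end{equation}
The six state variables are prescribed at both ends, except for $F(0)$, $y_1(T)$ and $y_2(T)$, which are free.

Write $\|\cdot\|_{\mathbb Z}$ for the distance to $\mathbb Z$. The irrationality exponent of $\omega$ is
\[
\nu(\omega)\coloneqq1+\limsup_{k\to\infty}\frac{-\log\|k\omega\|_{\mathbb Z}}{\log k}\in[2,+\infty],
\]
and $\omega$ is \emph{badly approximable} if $\inf_{k\ge1}k\|k\omega\|_{\mathbb Z}>0$.

\begin{proposition}\label{prop:arith}
For problem \eqref{osc2},
\begin{equation}\label{exponent}
\liminf_{T\to+\infty}\frac{-\log\delta_V(T)}{\log T}=\max\left\{\frac12,\ 3-\nu(\omega)\right\}.
\end{equation}
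Moreover, $\delta_V(T)\lesssim1/T$ if and only if $\omega$ is badly approximable.
\end{proposition}

\begin{proof}
\textit{Step 1} \ \textbf{Computation of the defect}\\
Let $\chi_j(\lambda)=\lambda^2-2\lambda+k_j$. The transfer function from $u$ to $y_1+y_2$ is $(\chi_1+\chi_2)/(\lambda^2\chi_1\chi_2)$. It has no cancellation, so the system is controllable. We use the variables
\[
F,\qquad G=\dot F,\qquad Y_j=y_j-\frac F{k_j}-\frac{2G}{k_j^2},\qquad Z_j=\dot y_j-\frac G{k_j}.
\]
The free dynamics becomes $\dot F=G$, $\dot G=0$, $\dot Y_j=Z_j$, $\dot Z_j=2Z_j-k_jY_j$. The free final directions are the $Y_j$ axes. The free initial direction has $F=1$, $Y_j=-1/k_j$ and $G=Z_j=0$. Its free evolution has $F=1$, $G=0$ and $Z_j=e^t\sin(\omega_jt)/\omega_j$. Therefore $Q_T$ is parametrized by $(\beta,h_1,h_2)\in\mathbb R^3$ through
\begin{gather*}
q(T)\cdot x=\alpha F+\beta G+e^{-T}(h_1Z_1+\omega h_2Z_2),\\
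\alpha=-h_1\sin T-h_2\sin\omega T.
\end{gather*}
We have $q^c(t)=(\alpha,\beta+\alpha(T-t))$, $|q^s(0)|\asymp|h|$ and $q^u=0$. Hence
\[
m(q)^2\asymp\beta^2+T^2\alpha^2,\qquad|q|_T^2\asymp|h|^2+\beta^2+T^2\alpha^2.
\]
Set
\[
g(T)\coloneqq\left(\sin^2T+\sin^2\omega T\right)^{1/2},\qquad r(T)\coloneqq\min\{1,Tg(T)\}.
\]
Then $s_1\asymp1$, $s_2\asymp r$ and $s_3=0$. The choice $\beta=1$, $h=0$ in \eqref{floor} gives $\delta_V\gtrsim1/T$. With \eqref{formula}, this yields
\begin{equation}\label{defect2}
\delta_V(T)\asymp\frac1T+\frac{r(T)}{1+Tr(T)^2}.
\end{equation}

\noindent\textit{Step 2} \ \textbf{Small values of $r$}\\
If $k$ is an integer nearest to $T/\pi$, then
\[
\|k\omega\|_{\mathbb Z}\le\|\omega T/\pi\|_{\mathbb Z}+\omega\|T/\pi\|_{\mathbb Z}\lesssim g(T).
\]
Also $g(k\pi)\asymp\|k\omega\|_{\mathbb Z}$. It follows that
\[
\kappa\coloneqq\limsup_{T\to+\infty}\frac{-\log r(T)}{\log T}=\nu(\omega)-2,
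\]
and that $\liminf_{T\to+\infty} r(T)>0$ if and only if $\omega$ is badly approximable.

\noindent\textit{Step 3} \ \textbf{Conclusion}\\
By \eqref{defect2}, $\delta_V\lesssim\min\{T^{-1/2},1/(Tr)\}$. This proves the inequality $\ge$ in \eqref{exponent}. It also gives $\delta_V\lesssim1/T$ for badly approximable $\omega$.

The function $r$ is continuous and equals $1$ on $\pi/2+\pi\mathbb N$. So, for $0<\theta<\min\{\kappa,1/2\}$, there are arbitrarily large $T$ with $r(T)=T^{-\theta}$. At these horizons $\delta_V(T)\gtrsim T^{\theta-1}$. Together with $\delta_V\gtrsim1/T$, this proves the inequality $\le$.

Finally, if $\liminf r=0$, then $r$ takes each value $\eta\in(0,1)$ at arbitrarily large horizons. By \eqref{defect2}, $\limsup T\delta_V(T)\ge 1/(K\eta)$ for every such $\eta$, so $T\delta_V(T)$ is unbounded.
\end{proof}

We refer to \cite{Bu} for the classical facts used in this paragraph. Every $\nu\in[2,+\infty]$ is an irrationality exponent, so \eqref{exponent} takes every value in $[1/2,1]$. For almost every $\omega$ the exponent is $1$, but the bound $K/T$ is false. For $\omega=\sqrt[3]2$, the exponent is $1$ by Roth's theorem, and the bound $K/T$ is equivalent to the boundedness of the partial quotients of $\sqrt[3]2$.

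The matrices of \eqref{osc2} are polynomial in $\omega$, and $V$ is fixed. A test made of rank conditions, polynomial inequalities and quantifiers over real variables defines a semialgebraic set of parameters $\omega$, that is, a finite union of points and intervals. The badly approximable numbers and the other irrationals are both dense. Hence no such test characterizes the rate $1/T$.

\subsection{Exponential turnpike and zeros of exponential polynomials}\label{sub:zeros}

The exponential rate has no semialgebraic test either. Let $f(t)=c\cdot e^{Mt}v$, where $M$ is a real $d\times d$ matrix and $c,v\in\mathbb R^d$. Choose an integer $\beta$ such that $M-\beta I$ is stable. For $x=(\xi,y)\in\mathbb R\times\mathbb R^d$, take
\begin{equation}\label{skolem}
\begin{dcases}
A=\operatorname{diag}(0,M-\beta I),\qquad B=I,\qquad C=0\\
\xi(0)=\xi_0,\qquad y(0)\in y_0+\mathbb Rv,\qquad\xi(T)+c\cdot y(T)=b.
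\end{dcases}
\end{equation}

\begin{proposition}\label{prop:zeros}
For problem \eqref{skolem}, $\delta_V$ decays exponentially if and only if the set of positive zeros of $f$ is bounded.
\end{proposition}

\begin{proof}
The space $Q_T$ is given by $q(T)=\alpha(1,c)$ with $\alpha f(T)=0$. If $f(T)\ne0$, then $\varphi_V(T)=0$ and \eqref{formula} applies. If $f(T)=0$, then $|q|_T\asymp|\alpha|=|q^c(0)|$, and \eqref{floor} gives $\delta_V(T)\gtrsim1/T$.
\end{proof}

For $f(t)=2-\cos t-\cos\omega t$, the turnpike is exponential exactly when $\omega$ is irrational. For algebraic data, deciding the condition in Proposition \ref{prop:zeros} is the Infinite Zeros Problem. Chonev, Ouaknine and Worrell \cite{COW} proved that a decision procedure for it in order $9$ would compute the Lagrange constant of any real algebraic number to arbitrary precision. The same therefore holds for any procedure deciding the exponential turnpike, for algebraic data, in dimension $n=10$.

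\subsection{Proof of Proposition \ref{prop:formula} and Lemma \ref{lem:estimate}}\label{sub:proofformula}

The homogeneous Hamiltonian system
\[
\dot x=Ax-BB^*p,\qquad\dot p=-A^*p-C^*Cx
\]
leaves $N\times\{0\}$ invariant. It thus induces a linear system on $(\mathbb R^n/N)\times\mathbb R^n$, whose solutions $\zeta$ we call \emph{extremals}. To an extremal we attach
\[
w\coloneqq(-B^*p,Cx),\qquad\partial\zeta\coloneqq(p(0),-p(T)),\qquad\Pi\zeta\coloneqq P_Np.
\]
The function $q=\Pi\zeta$ solves \eqref{q}. Let $(u',x')$ be any solution of the state equation, with signal $w'$. Differentiating $p\cdot x'$, we get
\begin{equation}\label{green}
\langle w,w'\rangle=\partial\zeta\cdot(x'(0),x'(T)).
\end{equation}

We split $\zeta=\zeta^s+\zeta^c+\zeta^u$ into its stable, critical and unstable parts, with signals $w^s,w^c,w^u$. Set
\[
h(\zeta)\coloneqq(\zeta^s(0),\zeta^u(T)),\qquad m(\zeta)\coloneqq m(\Pi\zeta),\qquad|\zeta|_T^2\coloneqq|h(\zeta)|^2+m(\zeta)^2,
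\]
and $S_T\coloneqq\{\zeta:\partial\zeta\perp V\}$. For $t\in[0,T]$,
\begin{equation}\label{layers}
|\zeta^s(t)|\lesssim e^{-\mu t}|h(\zeta)|,\qquad|\zeta^u(t)|\lesssim e^{-\mu(T-t)}|h(\zeta)|.
\end{equation}
We need two lemmas, whose proofs are in the Appendix.

\begin{lemma}\label{lem:critical}
Let $q$ solve \eqref{q}, and write $q^c(t)=\sum_{\omega}\sum_{k<n}c_{\omega,k}t^ke^{i\omega t}$, where $i\omega$ runs over $\Sigma\cap i\mathbb R$ and the $c_{\omega,k}$ are linear in $q(0)$. Then
\[
\sum_{\omega,k}T^{2k}|c_{\omega,k}|^2\asymp\max_{[0,T]}|q^c|^2\asymp m(q)^2\asymp\frac1T\int_{T/3}^{2T/3}|q^c|^2dt.
\]
\end{lemma}

\begin{lemma}\label{lem:ext}
For all extremals $\zeta,\zeta'$:
\begin{enumerate}
\item $m(\zeta)\asymp T^{-1/2}\|w^c\|\asymp\max_{[0,T]}|w^c|\asymp\max_{[T/3,2T/3]}|w^c|$;
\item $|h(\zeta)|\lesssim|\partial\zeta|\lesssim|\zeta|_T\lesssim\|w\|$;
\item $|\langle w,w'\rangle-\langle w^c,w'^c\rangle|\lesssim|\partial\zeta|\,|\partial\zeta'|$.
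\end{enumerate}
Moreover, for $T\geq T_0$:
\begin{enumerate}
\setcounter{enumi}{3}
\item each $b\in N^\perp\times N^\perp$ equals $\partial\zeta$ for exactly one extremal with $\Pi\zeta=0$, and this extremal satisfies $\zeta^c=0$ and $|\zeta|_T\lesssim|b|$;
\item $\Pi$ maps $S_T$ into $Q_T$ and has a linear right inverse $Q_T\to S_T$. Both maps are bounded for the norms $|\cdot|_T$, uniformly in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:formula}]
\textit{Step 1} \ \textbf{Dual formulation}\\
Let $z=0$. By \eqref{OS} and \eqref{green}, the optimal signal $w_a$ is the signal of an extremal $\zeta_a\in S_T$ such that
\begin{equation}\label{dual}
\langle w_a,w'\rangle=\partial\zeta'\cdot a\qquad\forall\,\zeta'\in S_T.
\end{equation}
By Lemma \ref{lem:ext}(2), $\langle w,w'\rangle$ is a scalar product on $S_T$, so \eqref{dual} determines $\zeta_a$. Taking $\zeta'=\zeta_a$, we find
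\begin{equation}\label{energy}
|\zeta_a|_T\lesssim\|w_a\|\lesssim|a|.
\end{equation}
Conversely, let $\zeta\in S_T$. The Riesz theorem on the subspace $\partial S_T\subseteq\mathbb R^{2n}$ shows that
\begin{equation}\label{converse}
|\langle w,w'\rangle|\le\rho\,|\partial\zeta'|\ \ \forall\,\zeta'\in S_T\quad\Longrightarrow\quad\zeta=\zeta_a\mbox{ for some }|a|\le\rho.
\end{equation}

Set $M(T)\coloneqq\max_{|a|\le1}m(\zeta_a)$. From \eqref{layers}, \eqref{energy} and Lemma \ref{lem:ext}(1), after decreasing $\mu$,
\begin{gather}
|w_a(t)|\lesssim|a|\left[e^{-\mu t}+e^{-\mu(T-t)}+M(T)\right],\label{pointwise}\\
\delta_V(T)\lesssim M(T)+e^{-\mu T},\qquad M(T)\lesssim\delta_V(T)+e^{-\mu T}.\label{deltaM}
\end{gather}
It remains to estimate $M(T)$.

\noindent\textit{Step 2} \ \textbf{Diagonalization}\\
On $S_T$, consider the scalar product
\[
[\zeta,\zeta']\coloneqq h(\zeta)\cdot h(\zeta')+\frac1T\langle w^c,w'^c\rangle.
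\]
By Lemma \ref{lem:ext}(1), its norm is uniformly equivalent to $|\cdot|_T$. Choose an orthonormal basis $(e_j)$, with signals $w_j$, which diagonalizes the second term. There are then $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ such that, for all $\zeta'\in S_T$,
\begin{equation}\label{eigen}
\langle w_j^c,w'^c\rangle=T\sigma_j^2[e_j,\zeta'],\qquad h(e_j)\cdot h(\zeta')=(1-\sigma_j^2)[e_j,\zeta'].
\end{equation}

We claim that $\sigma_j\asymp s_j$. Up to constants, $\sigma_j$ is given by \eqref{minmax} with $S_T$ in place of $Q_T$. If $m$ is a norm on a subspace of $S_T$, then $\Pi$ is injective on that subspace. Since $\Pi$ is bounded and preserves $m$, we get $s_j\gtrsim\sigma_j$. The right inverse in Lemma \ref{lem:ext}(5) gives $\sigma_j\gtrsim s_j$. Consequently,
\[
\varphi_V(T)\asymp\max_j\frac{\sigma_j}{1+T\sigma_j^2}.
\]

\noindent\textit{Step 3} \ \textbf{Upper bound}\\
Let $|a|\le1$ and $\zeta_a=\sum_j\xi_je_j$. By \eqref{energy}, $|\xi_j|\lesssim1$. Take $\zeta'=e_j$ in \eqref{dual}. By \eqref{eigen} and Lemma \ref{lem:ext}(2)--(3),
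\[
T\sigma_j^2|\xi_j|=|\langle w_a^c,w_j^c\rangle|\lesssim|\partial e_j|\,(|a|+|\partial\zeta_a|)\lesssim1.
\]
Hence $|\xi_j|\lesssim(1+T\sigma_j^2)^{-1}$, and
\[
m(\zeta_a)^2\asymp\sum_j\sigma_j^2\xi_j^2\lesssim\varphi_V(T)^2.
\]
With \eqref{deltaM}, this is the first inequality in \eqref{formula}.

\noindent\textit{Step 4} \ \textbf{Lower bound}\\
If $\sigma_j\ge1/2$, then $\sigma_j/(1+T\sigma_j^2)\le2/T$. Suppose $\sigma_j<1/2$. The second identity in \eqref{eigen} gives
\[
|[e_j,\zeta']|\le\tfrac43|h(\zeta')|\lesssim|\partial\zeta'|\qquad\forall\,\zeta'\in S_T.
\]
By the first identity and Lemma \ref{lem:ext}(3),
\[
|\langle w_j,w'\rangle|\lesssim(1+T\sigma_j^2)\,|\partial\zeta'|\qquad\forall\,\zeta'\in S_T.
\]
By \eqref{converse}, $e_j/(1+T\sigma_j^2)=\zeta_a$ for some $|a|\lesssim1$. Therefore $M(T)\gtrsim\sigma_j/(1+T\sigma_j^2)$. This proves the second inequality in \eqref{formula}.

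\noindent\textit{Step 5} \ \textbf{Proof of \eqref{floor}}\\
Let $q\in Q_T$, with $|q|_T=1$ and $\kappa\coloneqq|q^c(0)|>0$. By Lemma \ref{lem:critical}, $\kappa\lesssim1$. Choose $\zeta'\in S_T$ with $\Pi\zeta'=q$ and $|\zeta'|_T\lesssim1$. By \eqref{orth}, there is a unit vector $x_0\in N^0$ with $q^c(0)\cdot x_0\gtrsim\kappa$.

Take $a=(x_0,0)$. Again by \eqref{orth}, $\partial\zeta\cdot a=(\Pi\zeta)^c(0)\cdot x_0$ for every extremal $\zeta$. Testing \eqref{dual} with $\zeta_a$, we get $|\partial\zeta_a|^2\lesssim\|w_a\|^2\lesssim m(\zeta_a)$. Testing it with $\zeta'$, we get
\[
\kappa\lesssim\langle w_a,w'\rangle\lesssim T\,m(\zeta_a)+m(\zeta_a)^{1/2}.
\]
Thus $M(T)\gtrsim\min\{\kappa/T,\kappa^2\}\gtrsim\kappa^2/T$, and \eqref{deltaM} gives \eqref{floor}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
We have
\begin{equation}\label{perp}
V_N^\perp=V^\perp+(N^\perp\times N^\perp).
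\end{equation}
By compatibility, $(\overline p,-\overline p)\in V^\perp+b$ for some $b\in N^\perp\times N^\perp$ with $|b|\lesssim|z|$. Let $\widehat\zeta$ be the extremal given by Lemma \ref{lem:ext}(4) for this $b$. Let $\widetilde\zeta$ be the extremal defined by $(x^T-\overline x,p^T-\overline p)$. By \eqref{OS}, $\widetilde\zeta+\widehat\zeta\in S_T$. For $\zeta'\in S_T$, identity \eqref{green} and Lemma \ref{lem:ext}(3) give
\[
\langle\widetilde w,w'\rangle=\partial\zeta'\cdot\left(a-(\overline x,\overline x)\right),\qquad|\langle\widehat w,w'\rangle|\lesssim|z|\,|\partial\zeta'|.
\]
By \eqref{converse}, $\widetilde\zeta=\zeta_{a'}-\widehat\zeta$ with $|a'|\lesssim|a|+|z|$. We estimate $\zeta_{a'}$ by \eqref{pointwise}--\eqref{deltaM}, and $\widehat\zeta$ by \eqref{layers}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:most}}\label{sub:proofmain}

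The next lemma separates the rates $1/T$ and $T^{-1/2}$. Its point is that, in the absence of cancellations due to oscillation, the singular values involve only \emph{integer} powers of $T$.

\begin{lemma}\label{lem:gap}
For every $V$ and $\varepsilon>0$, there is a set $E$, meeting each unit interval in measure at least $1-\varepsilon$, on which each $s_j$ satisfies either $s_j\gtrsim1$ or $s_j\lesssim1/T$. The implicit constants and the threshold $T_0$ may depend on $\varepsilon$. If $\Sigma\subset\mathbb R$, one can take $E=\mathbb R$.
\end{lemma}

\begin{proof}
\textit{Step 1} \ \textbf{Singular values and minors}\\
An exponential polynomial is a finite sum of terms $cT^ke^{\lambda T}$, with $c,\lambda\in\mathbb C$ and integers $k\ge0$. Those below are real valued, and all their exponents $\lambda$ are real if $\Sigma\subset\mathbb R$.

Identify $q$ with $q(0)$. Then $Q_T=\ker L(T)$, where $L(T)$ is a matrix of exponential polynomials. Let $\Delta$ be a minor of $L$ of maximal size among those not identically zero, with $\Delta=1$ if $L\equiv0$. Cramer's rule gives a matrix $Y(T)$ of exponential polynomials whose $\ell$ columns are a basis of $Q_T$ whenever $\Delta(T)\ne0$. If $\ell=0$, all the $s_j$ vanish at these horizons, and only $\Delta$ is needed below.

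Let $\Phi(T)$ send $q(0)$ to the real vector formed by the coordinates of $q^s(0)$, of $q^u(T)$, and of the real and imaginary parts of all the $T^kc_{\omega,k}$. Let $D$ be the coordinate projection onto this last group, whose rows we call critical. By Lemma \ref{lem:critical},
\[
|\Phi(T)q(0)|\asymp|q|_T,\qquad|D\Phi(T)q(0)|\asymp m(q).
\]
Set $X\coloneqq\Phi Y$, which is a matrix of exponential polynomials. When $\Delta(T)\ne0$, we have $s_j\asymp\widetilde s_j$, where the $\widetilde s_j^{\,2}$ are the eigenvalues of $X^*DX$ relative to $X^*X$, in decreasing order.

For a set $I$ of $\ell$ rows, let $X_I$ be the corresponding minor and $n(I)$ the number of critical rows in $I$. By the Cauchy--Binet formula,
\[
\prod_{j=1}^{\ell}(1+\tau\widetilde s_j^{\,2})=\frac{\det\left(X^*X+\tau X^*DX\right)}{\det(X^*X)}=\frac{\sum_I(1+\tau)^{n(I)}X_I^2}{\sum_IX_I^2}.
\]
The coefficient of $\tau^j$ on the left is comparable to $(\widetilde s_1\cdots\widetilde s_j)^2$. Hence, when $\Delta(T)\ne0$,
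\begin{equation}\label{minors}
s_1\cdots s_j\asymp\frac{\max\{|X_I|:n(I)\ge j\}}{\max_I|X_I|},
\end{equation}
an empty maximum being $0$.

\noindent\textit{Step 2} \ \textbf{Choice of $E$}\\
Let $f$ be one of the finitely many functions $\Delta$, $X_I$ which are not identically zero. Collecting its dominant terms, we write
\[
f(T)=T^ke^{\beta T}\left(g_f(T)+o(1)\right),
\]
where $k$ is an integer, $\beta\in\mathbb R$, and $g_f=\sum_l c_le^{i\theta_lT}\not\equiv0$ has distinct real frequencies. Set
\[
E\coloneqq\{T:|g_f(T)|>\eta\mbox{ for every }f\}.
\]
If $\Sigma\subset\mathbb R$, each $g_f$ is a nonzero constant, so $E=\mathbb R$ for small $\eta>0$.

In general, the measure of $\{|g_f|\le\eta\}\cap[t,t+1]$ tends to $0$ with $\eta$, uniformly in $t$. Otherwise, a sequence of translates of $g_f$ would converge uniformly on $[0,1]$ to a function vanishing on a set of positive measure. The limit is a trigonometric polynomial whose coefficients have the moduli $|c_l|$. It is thus analytic and nonzero, a contradiction. So $E$ has the required size for small $\eta$.

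\noindent\textit{Step 3} \ \textbf{Conclusion}\\
For large $T\in E$ we have $\Delta(T)\ne0$, and each $|X_I|$ is either zero or comparable to some $T^ke^{\beta T}$. By \eqref{minors}, each $s_j$ is then either zero or comparable to $T^ke^{\beta T}$, for some $k\in\mathbb Z$ and $\beta\in\mathbb R$. Since $s_j\le1$, either $k=\beta=0$ or $s_j\lesssim1/T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:most}]
By Lemma \ref{lem:gap}, $\varphi_V(T)\le K_\varepsilon/T$ for large $T\in E$. Since $\varphi_V\le1$, a larger constant covers the remaining $T\geq T_0$ in $E$. Now apply \eqref{formula}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1} \ \textbf{Upper bounds}\\
By \eqref{formula}, it suffices to bound $\varphi_V$. We always have $\varphi_V\le1/(2\sqrt T)$. If $\Sigma\cap i\mathbb R=\emptyset$, then $m\equiv0$ and $\varphi_V=0$. If $\Sigma\subset i\mathbb R$, then $m(q)=|q|_T$, so $s_j\in\{0,1\}$ and $\varphi_V\le1/T$. If $\Sigma\subset\mathbb R$, Lemma \ref{lem:gap} gives $\varphi_V\lesssim1/T$.

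\noindent\textit{Step 2} \ \textbf{Lower bound in (2)}\\
For $V=\{0\}$, the space $Q_T$ contains a fixed nonzero solution of \eqref{q} which is periodic or constant. Then \eqref{floor} gives $\delta_V\gtrsim1/T$.

\noindent\textit{Step 3} \ \textbf{Choice of $V$ in (3)}\\
The assumptions provide $\lambda_0=i\omega_0$ and $\lambda_1=\sigma+i\omega_1$ in $\Sigma$, with $\sigma\ne0$ and with $\omega_0,\omega_1\ge0$ not both zero. Reversing time replaces $(A,B)$ by $(-A,-B)$, exchanges the two endpoints and preserves the defect. So we may assume that
\[
\mbox{(a)}\quad\omega_1>0\mbox{ and }\sigma>0,\qquad\mbox{or}\qquad\mbox{(b)}\quad\omega_0>0\mbox{ and }\sigma<0.
\]

For $j=0,1$, let $\eta_j$ be an eigenvector of $A_N^*$ for $\lambda_j$, chosen real if $\lambda_j$ is real. The nonzero vectors among $\operatorname{Re}\eta_j$ and $\operatorname{Im}\eta_j$ are linearly independent. Hence there is $v\in N$ with $\eta_j\cdot v=e^{i\theta_j}$, the product being bilinear. Here $\theta_j=0$ if $\omega_j=0$, and $\theta_j$ is at our disposal otherwise. We choose the phases so that
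\[
c_0(T)\coloneqq\cos(\omega_0T+\theta_0)\qquad\mbox{and}\qquad c_1(T)\coloneqq\cos(\omega_1T+\theta_1)
\]
have no common zero. This is automatic if one frequency vanishes. Otherwise it excludes countably many $\theta_1$ for each $\theta_0$. Set
\[
V\coloneqq\mathbb Rv\times\{\operatorname{Re}\eta_0,\operatorname{Re}\eta_1\}^\perp.
\]

\noindent\textit{Step 4} \ \textbf{Lower bound in (3)}\\
Let $q_j(t)\coloneqq\operatorname{Re}(e^{\lambda_j(T-t)}\eta_j)$. The elements of $Q_T$ are the combinations $q$ of $q_0$ and $q_1$ with $q(0)\cdot v=0$. Since $q_0(0)\cdot v=c_0(T)$ and $q_1(0)\cdot v=e^{\sigma T}c_1(T)$, the space $Q_T$ is the line spanned by
\[
e^{\sigma T}c_1(T)\,q_0-c_0(T)\,q_1.
\]
We have $m(q_0)=|q_0|_T\asymp1$, while $q_1^c=0$ and $|q_1|_T\asymp\max\{1,e^{\sigma T}\}$. Hence $s_1$ is a continuous function of $T$, and
\[
s_1(T)\asymp\frac{\rho\,|c_1(T)|}{\rho\,|c_1(T)|+|c_0(T)|},\qquad\rho\coloneqq\min\{1,e^{\sigma T}\}.
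\]
In case (a), $s_1=0$ at the zeros of $c_1$, and $s_1\gtrsim1$ where $|c_1|=1$. In case (b), $s_1=1$ at the zeros of $c_0$, and $s_1\lesssim e^{\sigma T}$ where $|c_0|=1$.

By the intermediate value theorem, each sufficiently late period of $c_1$ in case (a), or of $c_0$ in case (b), contains a horizon $T_k$ with $s_1(T_k)=T_k^{-1/2}$. There $\varphi_V(T_k)=1/(2\sqrt{T_k})$, and \eqref{formula} gives $\delta_V(T_k)\asymp T_k^{-1/2}$.
\end{proof}

\section{Fixed initial state problem}\label{sec:2}

We now take $V=\{0\}\times V_1$, that is,
\[
x(0)=x_0,\qquad x(T)\in x_1+V_1.
\]
The free endpoint problem of \cite{PS} is the case $V_1=\mathbb R^n$, and the fixed endpoint problem is the case $V_1=\{0\}$.

\begin{proposition}\label{prop:fixed}
Let $(A,B)$ be controllable and $V=\{0\}\times V_1$. If
\begin{equation}\label{test}
N^0\subseteq V_1+N^+,
\end{equation}
then $\delta_V(T)\lesssim e^{-\mu T}$. Otherwise $\delta_V(T)\asymp1/T$.
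\end{proposition}

For $V_1=\{0\}$, condition \eqref{test} is the weak Hautus test, and every target is compatible. Thus, for the control and the observed state, the bound $T^{-1/2}$ in \cite[Proposition 5]{PS} improves to $1/T$ and no further. This holds whatever the frequencies and the Jordan blocks of the critical unobservable modes. For integrators, the upper bound agrees with \cite{Tr}.

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
\textit{Step 1} \ \textbf{Reformulation of \eqref{test}}\\
Set
\[
U\coloneqq N\cap(V_1\cap N)^\perp,\qquad U'\coloneqq\{y\in U:y^s=0\}.
\]
Then $Q_T=\{q:q(T)\in U\}$. By \eqref{orth}, $U'$ is the orthogonal complement of $(V_1\cap N)+N^+$ in $N$. Let $r$ be the rank of $y\mapsto y^c$ on $U'$. Again by \eqref{orth}, $r=0$ if and only if $U'\perp N^0$. This means $N^0\subseteq(V_1\cap N)+N^+$, which is equivalent to \eqref{test}.

\noindent\textit{Step 2} \ \textbf{Upper bounds}\\
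Choose a subspace $U''\subseteq U'$ of dimension $r$ on which $y\mapsto y^c$ is injective. If $q(T)\in U''$, then $q^s=0$, and $|q^u(T)|\lesssim|q^c(T)|\lesssim m(q)$ by Lemma \ref{lem:critical}. Hence $|q|_T\lesssim m(q)$, so $s_j\gtrsim1$ for $j\le r$.

For $q\in Q_T$, let $q'$ be the solution of \eqref{q} such that $q'(T)$ is the orthogonal projection of $q(T)$ onto $U'$. Since $U'$ is the kernel of $y\mapsto y^s$ on $U$,
\[
|q(T)-q'(T)|\lesssim|q^s(T)|\lesssim e^{-\mu T}|q|_T.
\]
Critical solutions grow at most polynomially, so $m(q-q')\lesssim T^ne^{-\mu T}|q|_T$. The condition $q'^c=0$ defines a subspace of $Q_T$ of codimension at most $r$, on which $m(q)=m(q-q')$. Therefore $s_j\lesssim T^ne^{-\mu T}$ for $j>r$.

It follows that $\varphi_V\lesssim1/T$, and that $\varphi_V$ is exponentially small if $r=0$. Both upper bounds now follow from \eqref{formula}.

\noindent\textit{Step 3} \ \textbf{Lower bound}\\
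Let $r>0$. Fix $y\in U''\setminus\{0\}$ and take $q(T)=y$, so that $q^c(t)=e^{A_N^*(T-t)}y^c$. On the critical subspace, the semisimple part of $A_N^*$ generates a bounded group, which commutes with the nilpotent part. Hence there is an integer $k\geq0$ such that $|e^{A_N^*\tau}y^c|\asymp(1+\tau)^k$ for $\tau\ge0$. Consequently $|q^c(0)|\gtrsim m(q)\gtrsim|q|_T$, and \eqref{floor} gives $\delta_V\gtrsim1/T$.
\end{proof}

\begin{example}
Take $A=\operatorname{diag}(0,\sigma)$, $B=I$ and $C=0$. Prescribe the initial state and the sum of the two final coordinates. By Proposition \ref{prop:fixed}, the turnpike is exponential if $\sigma>0$, and its rate is exactly $1/T$ if $\sigma\le0$. An unstable unobserved mode can therefore restore the exponential turnpike of the control.
\end{example}

\begin{example}\label{ex:target}
Take $\dot x_1=x_2$, $\dot x_2=u$, $Cx=x_2$ and $z=1$, with initial state $(0,1)$ and a free endpoint. The control $u=0$ has zero cost, so $Cx^T\equiv1$. On the other hand, every steady state has $x_2=0$, so $C\overline x=0$. Here \eqref{test} holds, but $\overline p=(1,0)\in N$ and the target is not compatible. This shows that Lemma \ref{lem:estimate} needs its hypothesis. It also shows that, in \cite[Corollary 1]{PS}, the steady problem must be understood as that of the reduced system used in the proof given there.
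\end{example}

\appendix

\section{Proof of Lemma \ref{lem:critical}}

\begin{proof}
Each of the four quantities bounds the next one, up to a constant. It remains to bound the first by the last. With $t=T\tau$, the last quantity is
\[
\int_{1/3}^{2/3}\Big|\sum_{\omega,k}T^kc_{\omega,k}\,\tau^ke^{i\omega T\tau}\Big|^2d\tau.
\]
By the Riemann--Lebesgue lemma, the Gram matrix of the functions $\tau^ke^{i\omega T\tau}$ in $L^2(1/3,2/3)$ converges as $T\to+\infty$. Its limit is block diagonal, and each block is the Gram matrix of $1,\tau,\dots,\tau^{n-1}$. The limit is thus positive definite, which gives the bound.
\end{proof}

\section{Proof of Lemma \ref{lem:ext}}

Step 2 below is the classical hyperbolicity of the Hamiltonian of a controllable and observable system, on which the exponential turnpike of \cite{PZ,TZ} also rests. We include the short argument.

\begin{proof}
\textit{Step 1} \ \textbf{The signal observes the extremal}\\
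Suppose that $w=0$ on an interval. Then $\dot p=-A^*p$ and $B^*p=0$, so $p=0$ by controllability. Next, $\dot x=Ax$ and $Cx=0$, so $x\in N$. Hence $\zeta=0$.

By finite dimensionality and time invariance, $\max_I|\zeta|$, $\|\zeta\|_{L^2(I)}$ and $\|w\|_{L^2(I)}$ are uniformly equivalent on unit intervals $I$. Covering by unit intervals, we obtain
\begin{equation}\label{obs}
\max_I|\zeta|\lesssim\|w\|_{L^2(I)}\asymp\|\zeta\|_{L^2(I)}
\end{equation}
for every interval $I$ of length at least $1$.

\noindent\textit{Step 2} \ \textbf{The kernel of $\Pi$}\\
This kernel is invariant under the flow and has dimension $2\dim N^\perp$. On it $p\perp N$, so $p\cdot x$ is a quadratic function of $\zeta$. By \eqref{green},
\begin{equation}\label{selfgreen}
\int_{t_0}^{t_1}|w|^2dt=(p\cdot x)(t_0)-(p\cdot x)(t_1).
\end{equation}
A periodic or constant extremal in the kernel therefore has $w=0$, and so vanishes. Thus the kernel has no critical part.

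The map $\Pi$ is onto and intertwines the two flows. Hence it maps the stable, critical and unstable subspaces onto those of \eqref{q}, and it is bijective on the critical one. In particular, with $q=\Pi\zeta$,
\begin{equation}\label{center}
|\zeta^c(t)|\asymp|q^c(t)|.
\end{equation}

If a stable extremal has $p(0)=0$, then it lies in the kernel, and \eqref{selfgreen} on $(0,+\infty)$ shows that it vanishes. The same argument applies to unstable extremals. Hence
\begin{equation}\label{inj}
|\zeta^s(t)|\asymp|p^s(t)|,\qquad|\zeta^u(t)|\asymp|p^u(t)|,
\end{equation}
where $p^s,p^c,p^u$ denote the adjoint components of $\zeta^s,\zeta^c,\zeta^u$.

\noindent\textit{Step 3} \ \textbf{Proof of (1), (2) and (3)}\\
Assertion (1) follows from Lemma \ref{lem:critical}, from \eqref{center}, and from \eqref{obs} applied to $\zeta^c$ on $[0,T]$ and on $[T/3,2T/3]$.

In (2), $|\zeta|_T\lesssim\max_{[0,T]}|\zeta|\lesssim\|w\|$ by \eqref{obs}. The bound $|\partial\zeta|\lesssim|\zeta|_T$ follows from \eqref{layers}, \eqref{center} and Lemma \ref{lem:critical}. Next, $q^c(t)$ is a fixed linear function of $p(t)$, so \eqref{center} gives
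\begin{equation}\label{trace}
|\zeta^c(0)|+|\zeta^c(T)|\lesssim|\partial\zeta|.
\end{equation}
Write $p^s(0)=p(0)-p^c(0)-p^u(0)$, and similarly for $p^u(T)$. By \eqref{inj}, \eqref{trace} and \eqref{layers},
\[
|h(\zeta)|\lesssim|\partial\zeta|+e^{-\mu T}|h(\zeta)|.
\]
For large $T$ the last term is absorbed, which completes (2).

By \eqref{trace} and the polynomial growth of critical solutions,
\[
|w^c(t)|\lesssim\left(1+\min\{t,T-t\}\right)^n|\partial\zeta|.
\]
By \eqref{layers} and (2),
\[
|w^s(t)+w^u(t)|\lesssim e^{-\mu\min\{t,T-t\}}|\partial\zeta|.
\]
Expanding $\langle w,w'\rangle$ and integrating these bounds gives (3).

\noindent\textit{Step 4} \ \textbf{Proof of (4) and (5)}\\
On the kernel of $\Pi$ we have $\zeta^c=0$, so $|\zeta|_T=|h(\zeta)|\lesssim|\partial\zeta|$. Thus $\partial$ maps the kernel injectively into $N^\perp\times N^\perp$. The two spaces have the same dimension, and (4) follows.

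For $v\in N\times N$ we have $\partial\zeta\cdot v=(q(0),-q(T))\cdot v$. Hence $\Pi\zeta\in Q_T$ if and only if $\partial\zeta\perp V_N$. In particular $\Pi S_T\subseteq Q_T$, and $|\Pi\zeta|_T\lesssim|\zeta|_T$ by the definition of the norms.

Conversely, let $q\in Q_T$. Lift $q^s(0)$, $q^c(0)$ and $q^u(T)$ by fixed linear right inverses of $\Pi$ on the three spectral subspaces. This gives an extremal $\zeta_1$ with $\Pi\zeta_1=q$ and $|\zeta_1|_T\lesssim|q|_T$. Since $\partial\zeta_1\perp V_N$, \eqref{perp} provides $b\in N^\perp\times N^\perp$, a fixed linear function of $\partial\zeta_1$, such that $\partial\zeta_1-b\perp V$. Let $\zeta_2$ be the extremal given by (4) for this $b$. Then $q\mapsto\zeta_1-\zeta_2$ is the required right inverse.
\end{proof}

\end{document}
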